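# Saddle points for remote estimation over the collision channel in the presence of a reactive jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports to an estimator over a channel that a jammer can block. Zhang and Vasconcelos found a saddle point of this game for symmetric unimodal sources when the jammer cannot sense the channel. Existence was left open for a reactive jammer, which can. For every source in $\mathbb R^n$ with a positive density and finite variance, we show that a saddle point exists if the sensor and the estimator share a random key with three values. When jamming is sufficiently cheap, we give a saddle point explicitly and prove that a key is necessary. For Gaussian vectors whose variance outside a principal direction is at least the jamming cost, we determine exactly when a key is needed. For white Gaussian sources, no key is needed at any positive costs if the jammer attacks only busy channels. In an explicit region of costs, none is needed against the unrestricted reactive jammer either.

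## I. Introduction

Cyber-physical systems depend on measurements sent over wireless links, and such links are exposed to denial-of-service attacks. A *reactive* jammer listens to the channel before deciding whether to attack, so it can spend its energy where it does the most harm.

We study a zero-sum game between such a jammer and a coordinator who designs a sensor and an estimator. Transmitting and jamming are both costly. If busy and idle channels are attacked with different probabilities, a blocked channel carries information about the measurement. The coordinator can exploit this, but its problem is non-convex, and a stationary point need not be an equilibrium. Our goal is to decide when exact saddle points exist.

### A. Related literature

The model is due to Zhang and Vasconcelos [1]. Their main result, [1, Theorem 3], is a saddle point for scalar, symmetric, unimodal sources and a jammer without channel sensing. In [2] they treated Gaussian vectors and large networks against the same jammer. For the reactive jammer, both papers compute approximate first-order equilibria, and [2, Section III-C] leaves the existence of saddle points open. Gupta et al. [3] obtained saddle points against a sensing jammer, but with a fixed receiver and without attacks on idle channels.

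Randomness shared by a transmitter and a receiver is a classical defense in additive-noise jamming games. It was used by Başar [4], Başar and Wu [5], and Akyol et al. [6], and we borrow the idea from them. Our Gaussian analysis uses inequalities of Sampford [8] and the Riccati-equation method for Bessel ratios, as developed by Segura [9].

### B. Contributions

Let $c>0$ and $d>0$ be the costs of transmitting and jamming. All sources have a positive density and finite variance.

- Without symmetry or unimodality, and in any dimension, a shared key with three values yields a saddle point against the reactive jammer. Two values suffice against the jammer of [1, Theorem 3] (Theorem 1).
- For each source and each $c$, we give a saddle point explicitly for all small $d$ and show that none exists without a key (Theorem 2).
- For Gaussian sources with covariance $\Sigma$ and $\lambda_{\max}(\Sigma)=1$, we find the exact boundary for existence without a key when $d\le\operatorname{tr}\Sigma-1$. A key is also necessary if $c\ge4d$, or if the source is scalar and $d\le2/\pi$ (Theorem 3).
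- For the source $\mathcal N(0,I_n)$, a saddle point without a key exists for all $c,d$ against a jammer that attacks only busy channels. It remains a saddle point against the reactive jammer if $d\ge n+1$ and $c\le2d-5$ (Theorem 4).

## II. System model

Let $X\in\mathbb R^n$ have an everywhere positive density, with $\mathbf E[X]=0$ and $\sigma^2=\mathbf E\|X\|^2<\infty$. The sensor transmits ($U=1$) with probability $\gamma(X)$ and is otherwise silent ($U=0$). The jammer blocks the channel ($J=1$) with probability $\alpha$ if $U=0$ and $\beta$ if $U=1$. The estimate $\hat X$ equals $X$ if a packet arrives, $\hat x_0$ if the channel is idle, and $\hat x_1$ if it is blocked.

Write $\xi=(\gamma,\hat x_0,\hat x_1)$ and $\theta=(\alpha,\beta)$. The coordinator minimizes, and the jammer maximizes,
$$\mathcal J(\xi,\theta)=\mathbf E\|X-\hat X\|^2+c\,\mathbf P(U=1)-d\,\mathbf P(J=1)=\mathcal C+\alpha\mathcal A+\beta\mathcal B .$$
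With $p=\mathbf E[\gamma(X)]$ and $q=1-p$, the coefficients are
$$\begin{aligned}
\mathcal A&=\mathbf E\big[(1-\gamma)(\|X-\hat x_1\|^2-\|X-\hat x_0\|^2-d)\big],\\
\mathcal B&=\mathbf E\big[\gamma\,(\|X-\hat x_1\|^2-d)\big],\\
\mathcal C&=\mathbf E\big[(1-\gamma)\|X-\hat x_0\|^2\big]+cp .
\end{aligned}$$

Let $M=\mathbf E[(1-\gamma)X]$. The choice $\hat x_0=\mathbf E[X\mid U=0]=M/q$ is optimal against every $\theta$, and it gives
$$\mathcal A=q(\Delta^2-d),\qquad \Delta=\|\hat x_0-\hat x_1\|. \tag{1}$$
Conditional means given null events are set to zero. By Cauchy–Schwarz, $\|M\|^2$ is bounded by both $p\,\mathbf E[\gamma\|X\|^2]$ and $q\,\mathbf E[(1-\gamma)\|X\|^2]$. Hence
$$\|M\|^2/(pq)\to0\quad\text{uniformly in }\gamma\text{ as }pq\to0. \tag{2}$$

The jammer chooses $\theta$ from one of the following sets $\Theta$:

- $\Theta_{\rm R}=[0,1]^2$, the reactive jammer;
- $\Theta_{\rm N}=\{\alpha=\beta\}$, the jammer without sensing;
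- $\Theta_{\rm B}=\{\alpha=0\}$, the jammer that attacks only busy channels;
- $\Theta_1=\{\beta=1\}$, an auxiliary jammer that blocks every packet.

**Definition 1.** A *keyed policy* is a finite mixture of policies $\xi$. The component is selected by a key that is independent of $X$, known to the sensor and the estimator, and hidden from the jammer. A *saddle point* is a pair $(\xi^\star,\theta^\star)$, with $\xi^\star$ keyed, such that
$$\mathcal J(\xi^\star,\theta)\le\mathcal J(\xi^\star,\theta^\star)\le\mathcal J(\xi,\theta^\star)\qquad\text{for all }\xi\text{ and all }\theta\in\Theta.$$
It is *keyless* if $\xi^\star$ has a single component.

The keyless saddle points are exactly those sought in [1], [2]. We use two standard facts. Every component of $\xi^\star$ with positive weight is a best response to $\theta^\star$. Saddle points are also interchangeable: the coordinator's policy from one and the jammer's policy from another form a saddle point.

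## III. Saddle points with a shared key

The first step is the form of a best response. Apart from the exclusion of ties, it is [1, Proposition 2].

**Proposition 1.** *A best response to $\theta$ satisfies $\gamma=\mathbf 1(Q<0)$ almost everywhere, where*
$$Q(x)=c+(\beta-\alpha)\big(\|x-\hat x_1\|^2-d\big)-(1-\alpha)\|x-\hat x_0\|^2 .$$
*If $\beta<1$, the silence set is a ball, possibly empty. If $\beta=1$, it is a half-space, the empty set, or $\mathbb R^n$.*

*Proof.* $Q(x)$ is the cost of transmitting $x$ minus the cost of silence, and its quadratic part is $-(1-\beta)\|x\|^2$. It suffices to exclude $Q\equiv0$. In that case $\alpha<1$, and every $\gamma$ is optimal with the same symbols. Choose one with $q>0$ and $M/q\ne\hat x_0$. Replacing $\hat x_0$ by $M/q$ then lowers the cost, a contradiction. ∎

**Theorem 1 (Existence).** *For each of the four sets $\Theta$ and all $c,d>0$, there is a saddle point with at most $1+\dim\Theta$ components, each of the form in Proposition 1.*

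*Proof.* The vectors $(\mathcal A,\mathcal B,\mathcal C)$ of keyed policies form a convex subset of $\mathbb R^3$. The cost is affine in this vector and in $\theta$, and $\Theta$ is compact and convex. The minimax theorem [7] gives
$$\inf_\xi\max_\theta\mathcal J=\max_\theta\inf_\xi\mathcal J=:v.$$
We must show that the infimum on the left is attained.

Take a minimizing sequence. By Carathéodory's theorem, each term may be assumed to have four components. We may also assume $\hat x_0=\mathbf E[X\mid U=0]$ in each component and, for $\Theta_{\rm B}$, $\hat x_1=\mathbf E[X\mid U=1]$. Along a subsequence, the weights converge and the rules $\gamma$ converge weak-$*$ in $L^\infty$. Then $p$, $M$ and $\mathbf E[\gamma\|X\|^2]$ converge. By (2), so do $\|M\|^2/q$ and $\|M\|^2/p$. For $\Theta_{\rm B}$, the costs therefore converge to those of the limit policy.

The other three sets contain $(1,1)$, where a component costs at least $\|\hat x_1\|^2-d$. In a component with positive limiting weight, $\hat x_1$ is thus bounded and may be assumed to converge. Components with vanishing weight can be dropped, since $\mathcal J\ge-d$. The limit policy costs at most $v$ against every $\theta$, so a saddle point exists.

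The costs of its components are affine functions on $\Theta$ that equal $v$ at $\theta^\star$. Such functions form an affine space of dimension $\dim\Theta$. Carathéodory's theorem now gives the bound on the number of components. ∎

## IV. Reactive jammer with low jamming cost

### A. An explicit saddle point

Suppose $\theta=(1-k,1)$ with $0<k\le1$. For a rule with $0<p<1$, the optimal symbols are the conditional means
$$\hat x_0=\frac Mq,\qquad \hat x_1=-\frac{kM}{1-kq}. \tag{3}$$
The resulting cost is
$$\mathcal J=\sigma^2-d(1-k)+(c-kd)p-\frac{k\|M\|^2}{q(1-kq)}. \tag{4}$$
If $p\in\{0,1\}$, the last term is absent. For $0\le k<1$, define
$$G(k)=\max_{\gamma:\ 0<p<1}\ \frac{\|M\|^2}{pq(1-kq)}. \tag{5}$$

The maximum is attained, by (2) and weak-$*$ compactness. The function $G$ is positive, continuous and increasing. As $k\uparrow1$, the ratio in (5) tends to $\|\mathbf E[X\mid U=1]\|^2/q$, which is unbounded over $\gamma$. Thus $G(k)\to\infty$, and there is a unique $k^\circ\in(0,1)$ with
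$$k^\circ\big(d+G(k^\circ)\big)=c. \tag{6}$$

Let $\theta^\circ=(1-k^\circ,1)$. Let $\xi^\circ$ denote any maximizer of (5) at $k^\circ$, with the symbols (3), and let $\xi_0=(0,0,0)$ be the silent policy. By (4) and (6), **the best responses to $\theta^\circ$ are exactly $\xi_0$ and the policies $\xi^\circ$.** In particular, each $\xi^\circ$ is a half-space rule.

**Theorem 2 (Cheap jamming).**

1. *Suppose $\mathcal A(\xi^\circ)\ge0$ and $\mathcal B(\xi^\circ)\ge0$. Use $\xi^\circ$ with probability $w=d/(d+\mathcal A(\xi^\circ))$, and $\xi_0$ otherwise. This policy and $\theta^\circ$ form a saddle point for $\Theta_{\rm R}$, with value $\sigma^2-d(1-k^\circ)$.*
2. *For every source and every $c>0$ there is $d_0>0$ such that, for $d<d_0$, part 1 applies and $\Theta_{\rm R}$ has no keyless saddle point.*

*Proof.* Both components are best responses to $\theta^\circ$. Since $\mathcal A(\xi_0)=-d$ and $\mathcal B(\xi_0)=0$, the mixture has $\mathcal A=0$ and $\mathcal B\ge0$. So $\theta^\circ$ is optimal for the jammer, which proves part 1.

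For part 2, let $\bar k<1$ solve $\bar kG(\bar k)=c$. Then $k^\circ\le\bar k$, so every $\xi^\circ$ satisfies $\|M\|^2/(pq)\ge(1-\bar k)G(0)$. By (2), $p$, $q$ and $\|M\|$ are at least some $\epsilon>0$ that does not depend on $d$. Hence $\Delta\ge\|M\|\ge\epsilon$.

Choose $\epsilon'>0$ so that every ball of radius $\epsilon'$ has probability at most $\epsilon/2$. Then $\mathcal B(\xi^\circ)\ge p(\epsilon'^2/2-d)$. For $d<\min\{\epsilon^2,\epsilon'^2/2\}$, every $\xi^\circ$ therefore has $\mathcal A>0$ and $\mathcal B>0$.

By interchangeability, the policy in a keyless saddle point would be a best response to $\theta^\circ$. It would also have $\mathcal A=0$, because $0<k^\circ<1$. No best response has this property. ∎

### B. Gaussian sources

Let $X\sim\mathcal N(0,\Sigma)$. Dividing $\Sigma$, $c$ and $d$ by the largest eigenvalue of $\Sigma$, we assume that this eigenvalue is $1$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The mean and variance of a standard normal variable conditioned to exceed $a$ are
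$$\lambda(a)=\phi(a)/\bar\Phi(a),\qquad V(a)=1-\lambda'(a)=1-\lambda(a)(\lambda(a)-a).$$
Sampford [8] proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Thus $V$ is decreasing, with values in $(0,1)$.

For fixed $q=\bar\Phi(a)$, the largest value of $\|M\|$ is $\phi(a)$. It is attained exactly by the silence sets $\{\langle e,x\rangle>a\}$, where $e$ is a unit eigenvector with eigenvalue $1$. Therefore (4) is governed by
$$h_k(q)=\frac{\phi(a)^2}{q(1-kq)}.$$
Define also $\delta(a)=2\lambda(a)-\lambda(-a)-2a$.

**Lemma 1.**

1. *For $0<k<1$, $h_k/p$ has a unique maximizer $a_k$. The map $k\mapsto a_k$ is a decreasing bijection onto $(-\infty,0)$, and $\Delta=\delta(a_k)$ at the maximizer.*
2. *For $0<k<1$, $h_k$ is strictly concave on $0<q\le\bar\Phi(a_k)$. The function $h_1$ is strictly concave on $(0,1)$.*
3. *On $(-\infty,0]$, $\delta$ decreases strictly from $\infty$ to $\sqrt{2/\pi}$.*

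*Proof.* Write $\mu=\lambda(a)$, $\nu=\lambda(-a)$, $y=k\phi(a)/(1-kq)$ and $y^\circ=\mu-\nu-2a$. Then $0<y\le\nu$ and $\Delta=\mu+y$. Put $\ell=\nu-\mu+a$. We have
$$(\mu+\nu)\,\ell=V(a)-V(-a), \tag{7}$$
so $\ell\ge0$ for $a\le0$.

*Part 1.* The derivative of $\log(h_k/p)$ in $a$ is $y^\circ-y$. The function $y^\circ$ vanishes at $0$ and has derivative $-V(a)-V(-a)<0$. So $y^\circ<y$ for $a\ge0$. For $a<0$, we have $y^\circ>y$ if and only if $q+\phi/y^\circ<1/k$. Moreover,
$$\frac{\mathrm d}{\mathrm da}\Big(q+\frac\phi{y^\circ}\Big)=\frac{\phi}{(y^\circ)^2}\big(V(a)+V(-a)+y^\circ\ell\big)>0,$$
and $q+\phi/y^\circ$ runs from $1$ to $\infty$ on $(-\infty,0)$. This gives the unique maximizer and its monotonicity. At the maximizer, $\Delta=\mu+y^\circ=\delta$.

*Part 2.* Write $h_k=\phi^2/q+k\phi^2/(1-kq)$. Using $\mathrm d\phi/\mathrm dq=a$ and $\mathrm da/\mathrm dq=-1/\phi$, we get
$$\tfrac12\phi\,h_k''=\mu(\mu-a)^2+y(a+y)^2-(\mu+y)=(\mu+y)\big(\Lambda(y)-1\big),$$
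where $\Lambda(y)=(\mu-a-y)^2+\mu y$.

Suppose $\max\{0,-a\}\le y\le\nu$. Then $\mu(\mu-a)<1$ and $y(a+y)\le\nu(a+\nu)<1$, so the middle expression is negative. This covers $a\ge0$ and $k=1$, and it shows $\Lambda(\nu)<1$.

If $a_k\le a<0$, then $y^\circ\le y\le\nu$ by part 1. By (7),
$$\Lambda(y^\circ)=1-V(a)+(\nu+a)\ell\le1-V(-a)<1.$$
Since $\Lambda$ is convex, $\Lambda(y)<1$.

*Part 3.* We have $\delta'=1-2V(a)-V(-a)$. Standard normal tables give the following lower bounds.

| $a$ | $-1$ | $-0.4$ | $0$ | $0.4$ | $1$ |
|---|---|---|---|---|---|
| $V(a)>$ | $0.629$ | $0.459$ | $0.363$ | $0.285$ | $0.199$ |

Since $V$ decreases, $2V(a)+V(-a)>1$ on each of $(-\infty,-1]$, $[-1,-0.4]$ and $[-0.4,0]$. Finally, $\delta(0)=\sqrt{2/\pi}$, and $\delta(a)\ge|a|-\sqrt{2/\pi}$ for $a\le0$ because $\nu+a\le\lambda(0)$. ∎

For $d>2/\pi$, let $a<0$ be the unique solution of $\delta(a)=\sqrt d$, and define
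$$c^\star(d)=\frac{2\,\big(\lambda(a)-a\big)\big(\sqrt d-\lambda(a)\big)}{\bar\Phi(a)}. \tag{8}$$

**Proposition 2.** *The game on $\Theta_1$ has a keyless saddle point if and only if $d>2/\pi$ and $c\le c^\star(d)$. Moreover, $c^\star(d)<4d$.*

*Proof.* Put $\delta^\circ=\delta(a_{k^\circ})$. We first show that a keyless saddle point exists exactly when $\delta^\circ\le\sqrt d$.

If $\delta^\circ>\sqrt d$, then by (1) no best response to $\theta^\circ$ has $\mathcal A=0$. The proof of Theorem 2, which needs no condition on $\mathcal B$ for $\Theta_1$, excludes a keyless saddle point. If $\delta^\circ=\sqrt d$, then $(\xi^\circ,\theta^\circ)$ is one.

If $\delta^\circ<\sqrt d$, take a saddle point from Theorem 1, with jamming policy $(1-k,1)$. Were $k\le k^\circ$, every best response would be silent with $\hat x_1=0$, or a policy $\xi^\circ$. All of these have $\mathcal A<0$, which forces $k=1$. Hence $k>k^\circ$.

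A best response maximizes $h_k(q)-(c/k-d)p$. For $k<1$ we have $c/k-d<G(k)$, so every $q>\bar\Phi(a_k)$ is strictly worse than $q=\bar\Phi(a_k)$. By Lemma 1, the maximizing $q$ is unique, also for $k=1$. It lies in $(0,1)$, because $h_k/q\to\infty$ as $q\to0$ and $h_1$ is symmetric about $1/2$. All best responses thus have the same $(\mathcal A,\mathcal B,\mathcal C)$, and any one of them gives a keyless saddle point.

By Lemma 1, $\delta^\circ\le\sqrt d$ holds exactly when $d>2/\pi$ and $k^\circ\le k_d$, where $\delta(a_{k_d})=\sqrt d$. By (6), the latter means $c\le k_d(d+G(k_d))$. At $a=a_{k_d}$ we have $G(k_d)=\nu\sqrt d$ and $k_d=(\sqrt d-\mu)/(q\sqrt d)$, which gives (8). Finally,
$$\nu=\delta+2(\nu+a)-2\mu\le\sqrt d+2\sqrt{2/\pi}<3\sqrt d,$$
so $c^\star(d)<4d$. ∎

We now return to the reactive jammer.

**Theorem 3 (When a key is needed).** *Let $X\sim\mathcal N(0,\Sigma)$ with $\lambda_{\max}(\Sigma)=1$, and let $\Theta=\Theta_{\rm R}$.*

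1. *If $d\le\operatorname{tr}\Sigma-1$, a keyless saddle point exists if and only if $d>2/\pi$ and $c\le c^\star(d)$. When none exists, Theorem 2(1) gives a saddle point with a binary key.*
2. *If $c\ge4d$, there is no keyless saddle point.*
3. *If $n=1$ and $d\le2/\pi$, there is no keyless saddle point for any $c>0$. The constant $2/\pi$ cannot be increased.*

*Proof. Part 1.* A best response to a point of $\Theta_1$ uses only one principal coordinate $\langle e,X\rangle$. The other coordinates are independent of it, so $\mathcal B\ge p(\operatorname{tr}\Sigma-1-d)\ge0$. Every saddle point for $\Theta_1$ is therefore one for $\Theta_{\rm R}$. Conversely, by interchangeability, a keyless saddle point for $\Theta_{\rm R}$ yields one for $\Theta_1$. Proposition 2 gives the criterion. When it fails, $\mathcal A(\xi^\circ)>0$ and Theorem 2(1) applies.

*Part 2.* Consider a keyless saddle point. If $\beta=1$, it is also one for $\Theta_1$, so $c<4d$ by Proposition 2.

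Let $\beta<1$. Then $p>0$ by Proposition 1, and the jammer's optimality gives $\mathcal B\le0$ and $\beta\mathcal B=0$. If $\alpha=1$, every transmitted $x$ would satisfy $\|x-\hat x_1\|^2>d$, contradicting $\mathcal B\le0$. So $\alpha<1$ and $\mathcal A\le0$.

If $q=0$, then $\mathcal B\le0$ gives $\sigma^2\le d$. The value is at least $\mathcal C=c$, and comparison with $\xi_0$ shows that it is at most $\sigma^2$. Hence $c\le d$.

If $q>0$, then $\hat x_0=M/q$, and (1) gives $\Delta\le\sqrt d$. Together with $\mathcal B\le0$ and Minkowski's inequality, this yields $\mathbf E[\|X-\hat x_0\|^2\mid U=1]\le4d$. Averaging $Q<0$ over $U=1$, we obtain
$$c<4d(1-\alpha)+\alpha\mathcal B/p\le4d .$$

*Part 3.* Proposition 2 excludes $\beta=1$. For $\beta<1$ we again have $\alpha<1$ and $\mathcal A,\mathcal B\le0$, and $q>0$ because $d<1$. After a reflection, the silence set is an interval $(a,a')$ with $a'\ge|a|$. Thus $\hat x_0\ge0$. Write $\hat x_1=-y$.

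Let
$$\omega(a)=\min_x\mathbf E\big[(X-x)^2\,\mathbf 1(X>a)\big]=\bar\Phi(a)V(a).$$
This function is decreasing, and $\mathbf E[(1-\gamma)(X-\hat x_0)^2]\le\omega(a)$. So $\mathcal A+\mathcal B\le0$ gives
$$y^2\le\omega(a)-1+d<\omega(a)-0.363. \tag{9}$$
Since $\omega(-0.5)<0.337$, we have $a<-0.5$.

Both transmitted tails now have conditional second moment above $1$, and $\mathbf E[X\mid U=1]\le0$. Hence $\mathcal B\le0$ forces $y>0$. The right tail then contributes positively to $\mathcal B$, so the left tail must satisfy
$$\mathbf E[(X+y)^2\mid X<a]=V(|a|)+(\lambda(|a|)-y)^2\le d<0.64. \tag{10}$$

If $|a|\le1$, then $\omega(-1)<0.530$ and (9) give $y<0.41$. Since $\lambda(0.5)>1.141$, the left side of (10) exceeds $0.199+0.731^2>0.7$.

If $|a|>1$, we use $y\le\Delta\le\sqrt d<0.8$. Since $\lambda(1)>1.525$, the left side is at least
$$\mathbf E[(X+0.8)^2\mid X<-1]>0.199+0.725^2>0.7.$$
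Both cases contradict (10).

For sharpness, take $c=c^\star(d)$, so that $\mathcal A(\xi^\circ)=0$. As $d\downarrow2/\pi$, the threshold and $\hat x_1$ tend to $0$, and $\mathcal B(\xi^\circ)\to(1-2/\pi)/2>0$. Theorem 2(1) then applies with $w=1$. ∎

**Example 1.** Table I of [1] considers $X\sim\mathcal N(0,\sigma^2)$ with $c=d=1$. For $\sigma^2=2,3,4,5$ we have $d/\sigma^2<2/\pi$, so these four games have no keyless saddle point.

For $\sigma^2=2$, evaluating Theorem 2 numerically gives $\beta^\star=1$, $\alpha^\star\approx0.62$ and value $1.38$. With probability about $0.81$, the sensor transmits when $X<-0.37$, and $(\hat x_0,\hat x_1)\approx(0.90,-0.27)$. Otherwise the sensor is silent and the estimate is $0$.

## V. Reactive jammer with high jamming cost

Let $X\sim\mathcal N(0,I_n)$. We show that, when $\alpha=0$, the coordinator's optimal cost is a strictly convex function of the silence probability $q$. This requires three lemmas.

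### A. Inequalities for Gaussian balls

For integers $j\ge1$ and $\tau>0$, let
$$\rho_j(\tau)=\frac{\tau I_{j/2}(\tau)}{I_{j/2-1}(\tau)},\qquad g_j=\rho_j-\rho_{j+2},$$
where $I$ is the modified Bessel function of the first kind. The Bessel recurrences give
$$\rho_j(j+\rho_{j+2})=\tau^2,\qquad \tau\rho_j'=\rho_j(2-g_j),\qquad \tau\rho_{j+2}'=(j+\rho_{j+2})g_j. \tag{11}$$
Monotonicity results of the following kind are known; see [9] for the double ratio. We include a short proof.

**Lemma 2.** *We have $0<g_j<1$. The functions $\rho_j$ and $g_j$ are strictly increasing, and $\rho_{j+2}/\rho_j$ is nondecreasing.*

*Proof.* The function $\rho_j/\tau$ is the derivative of the log moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^j$. Its derivative is a positive variance. By (11), $g_j<1$ and $\rho_j'>0$.

Also by (11),
$$\tau g_j'=2\rho_j(1-g_j)-g_j(j-g_j).$$
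Near zero, $g_j=2\tau^2/(j(j+2))+O(\tau^4)$, so $g_j'>0$ there. At a first positive zero of $g_j'$ we would have $\tau g_j''=2\rho_j'(1-g_j)>0$, which is impossible. So $g_j$ is increasing and positive.

Let $\psi=\rho_{j+2}/\rho_j$ and $Z=\tau\psi'/\psi$. By (11), $Z=j(1/\psi-1)+2g_j-2$. Hence $Z(0+)=0$, and $Z'=-jZ/(\tau\psi)+2g_j'$ is positive wherever $Z\le0$. Therefore $Z\ge0$. ∎

Let $F_j(t,u)$ and $f_j(t,u)$ be the distribution function and density of the noncentral chi-square law with $j$ degrees of freedom and noncentrality $u$. Put $\bar F_j=1-F_j$. We use the classical identities [10, Ch. 29]
$$F_j-F_{j+2}=2f_{j+2},\qquad \partial_uF_j=-f_{j+2},\qquad \frac{f_{j+2}}{f_j}=\frac{\rho_j(\sqrt{tu})}{u}. \tag{12}$$

The ball $\|x-z\|^2\le t$ with $\|z\|^2=u$ has probability $q=F_n(t,u)$. For $t,u>0$, put
$$R=\frac{F_{n+2}}{F_n},\qquad N=\frac{\bar F_{n+2}}{\bar F_n},\qquad s=\frac{f_{n+2}}{f_n},\qquad r=\frac{f_{n+4}}{f_{n+2}}.$$
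By (12),
$$2f_{n+2}=q(1-R)=p(N-1),\qquad \frac{F_{n+4}}q=R-r(1-R),\qquad \frac{\bar F_{n+4}}p=N+r(N-1). \tag{13}$$

**Lemma 3.** *For all $t,u>0$, we have $0<u(s-r)<1$, $R<\min\{1,r\}$ and $N>\max\{1,s\}$. Moreover,*
$$(1-R)(r-R)\le R(s-r),\quad\text{equivalently}\quad(1-R)(s-R)\le s-r, \tag{14}$$
$$r(N-1)(N-s)\le N(s-r), \tag{15}$$
$$V_1:=N-u(N-1)(N-r)>0. \tag{16}$$

*Proof.* The first claim holds because $u(s-r)=g_n$. Next, $F_j=2\sum_{i\ge1}f_{j+2i}$, and $f_{j+2}/f_j$ decreases when $j$ is raised by $2$. This gives $R<r$. Since $s$ increases with $t$, we have $\bar F_{n+2}>s\bar F_n$. The bounds $R<1<N$ follow from (13).

Since $s-r$ increases with $t$, Cauchy–Schwarz gives
$$\frac{F_{n+2}^2}{F_n}\le\int_0^t\frac{f_{n+2}^2}{f_n}\le F_{n+4}+(s-r)F_{n+2}.$$
With (13), this is (14).

Since $r/s$ is nondecreasing in $t$, we have $f_nf_{n+4}\ge(r/s)f_{n+2}^2$ on $[t,\infty)$, where $r/s$ is evaluated at $t$. Cauchy–Schwarz gives $r\bar F_{n+2}^2\le s\bar F_n\bar F_{n+4}$. With (13), this is (15).

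Finally, the second derivative of $\log\bar F_n$ with respect to $\|z\|$ equals the variance of $\langle X,z\rangle/\|z\|$ outside the ball, minus one. By (12) and (13), this variance is $N+2u\,\partial_uN=V_1$. So $V_1>0$. ∎

**Lemma 4.** *For all $t,u>0$,*
$$H:=s-\frac{(s-RN)^2}{s-r}-uRN(1-R)(N-1)>0 .$$

*Proof.* Put
$$\zeta=RN-r,\qquad T=\frac1{s-r},\qquad b=1-\frac uT\in(0,1),\qquad V_0=R-u(1-R)(r-R).$$
Expansion gives the two identities
$$H=NV_0+\big[1-u(N-r)\big]\zeta-bT\zeta^2, \tag{17}$$
$$H=RV_1+\big[1+u(r-R)\big]\zeta-bT\zeta^2. \tag{18}$$
If $\zeta=0$, then $H=RV_1>0$.

*Case 1: $\zeta<0$.* By (14), $V_0\ge bR$. Also $u(N-r)>u(s-r)=1-b$. Thus (17) gives
$$H>b\,(RN+\zeta-T\zeta^2)=b\,\big[s-T(s-RN)^2\big].$$
The number $s-RN$ is positive, and it is smaller than both $s-R$ and $s(1-R)$. By (14), $T(s-RN)^2\le s$. Hence $H>0$.

*Case 2: $\zeta>0$.* With $\epsilon=T-u-1/\zeta$, identity (18) reads
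$$H=RV_1+u(r-R)\zeta-\epsilon\zeta^2 .$$
We may assume $\epsilon>0$. By Lemma 3, $\zeta<R(N-1)<r(N-1)$ and $\zeta<N-r$. Using (15) on the first term below,
$$\Big(T-\frac1\zeta\Big)(N-1)(N-r)<\Big(\frac Nr+N-1\Big)-\frac{N-r}r=N .$$
This says $V_1>\epsilon(N-1)(N-r)$. Therefore $RV_1>\epsilon\zeta^2$, and $H>0$. ∎

### B. Keyless saddle points

**Proposition 3.** *Against any $\theta=(0,\beta)$, the optimal transmission rule is unique up to orthogonal transformations and null sets.*

*Proof.* For $\beta=1$, this follows from (4) and the strict concavity of $h_1$. Let $0\le\beta<1$, and put $\chi(q)=\beta q/(p+\beta q)$. With conditional means as symbols and $0<q<1$,
$$\mathcal J=\beta n+(c-\beta d)p+(1-\beta)\Big(\mathbf E[(1-\gamma)\|X\|^2]-\frac{\|M\|^2}{q-\chi}\Big).$$
The expression in parentheses equals
$$\min_z\big\{\mathbf E[(1-\gamma)\|X-z\|^2]-\chi\|z\|^2\big\}.$$

For fixed $q$ and $z$, the unique best silence set is the ball $\|x-z\|^2\le t$ with $F_n(t,u)=q$, where $u=\|z\|^2$. Its contribution is $K(q,u)=tq-\int_0^tF_n$. By (12),
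$$K_q=t,\qquad K_u=F_{n+2},\qquad K_{uu}=f_{n+2}(s-r)>0 .$$
For this ball, $K_u=q-\|M\|/\sqrt u$, which tends to $q>\chi$ as $u\to\infty$. Therefore
$$L(q)=\min_{u\ge0}\{K(q,u)-\chi(q)u\}$$
has a unique minimizer $u(q)$, which is continuous in $q$. The envelope theorem gives the continuous derivative $L'=t-\chi'u$. We claim that $L'$ is strictly increasing.

Where $u(q)>0$, we have $F_n=q$ and $F_{n+2}=\chi$. Differentiating these equations in $q$ gives
$$f_n(t'-su')=1,\qquad sf_n(t'-ru')=\chi' .$$
Solving for $t'$ and $u'$, we obtain
$$sf_nL''=s-\frac{(s-\chi')^2}{s-r}-uf_{n+2}\chi''.$$
Here $N=1/(p+\beta q)$ and $R=\beta N$. So $\chi'=RN$ and $\chi''=2RN(N-R)$. By (13), $2f_{n+2}(N-R)=(1-R)(N-1)$. Consequently,
$$sf_nL''=H>0 .$$

On the relatively closed set where $u(q)=0$, $L'$ equals the central chi-square quantile function, which is strictly increasing. Since $L'$ is continuous and strictly increasing on each complementary interval, the claim follows.

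By (2), the optimal cost for given $q$ is continuous at $q=0$ and $q=1$. It is therefore strictly convex on $[0,1]$. The optimal $q$ is unique, and so are the radius and the norm of the center. ∎

**Theorem 4 (Keyless saddle points).** *Let $X\sim\mathcal N(0,I_n)$.*

1. *For all $c,d>0$, the game on $\Theta_{\rm B}$ has a keyless saddle point whose symbols are $\hat x_i=\mathbf E[X\mid U=i]$.*
2. *If $d\ge n+1$ and $c\le2d-5$, it is also a saddle point for $\Theta_{\rm R}$.*

*Proof. Part 1.* Take a saddle point from Theorem 1, and replace the symbols of each component by the conditional means. This does not raise the cost anywhere on $\Theta_{\rm B}$, so we still have a saddle point. By Proposition 3, its components differ only by orthogonal transformations. They have the same $(\mathcal A,\mathcal B,\mathcal C)$, so any one of them can replace the mixture.

*Part 2.* It suffices to prove $\mathcal A\le0$. Suppose $\mathcal A>0$. Then $0<q<1$, $M\ne0$ and $\Delta^2>d$.

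The optimal ball for $\beta=0$ is centered, so $\beta>0$. If $\beta=1$, the rule is a half-space and $\mathcal B<p(n-d)<0$, which contradicts the jammer's optimality. Hence $0<\beta<1$ and $\mathcal B=0$. The silence set is a ball with $t,u>0$, and
$$Q(x)=(1-\beta)\big(t-\|x-z\|^2\big).$$
Averaging this identity over $U=1$ gives
$$c=d+\Delta^2-(1-\beta)\mathcal E,\qquad \mathcal E=\mathbf E\big[\|X-z\|^2-t\mid U=1\big]. \tag{19}$$

By (11) and (12), $tf_n=nf_{n+2}+uf_{n+4}$. Integrating over $[t,\infty)$ and using (13),
$$\mathcal E=(n+ur)(N-s)+u(N-r).$$
By (11), $(n+ur)(s-r)/r=2-g_{n+2}<2$. Then (15) and (16) give $\mathcal E<3N/(N-1)$. Since $1-\beta=(N-1)/(qN)$, equation (19) yields
$$c>2d-3/q. \tag{20}$$

It remains to bound $q$. The function $h_1$ is concave and symmetric, so
$$pq\,d<pq\Delta^2=\frac{\|M\|^2}{pq}\le h_1(1/2)=\frac2\pi .$$
The law of total variance gives $n\ge pd+pq\Delta^2>d(1-q^2)$. Hence $q^2d>d-n\ge1$. Dividing the two bounds, $p/q<2/\pi$, and so $3/q<3+6/\pi<5$. Now (20) contradicts $c\le2d-5$. ∎

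**Remark 1.** The jammer in Theorem 4 is active whenever $c\ge d$. Indeed, the best response to $\beta=0$ transmits when $\|X\|^2>c$, and it then has $\mathcal B>0$.

## VI. Conclusions and future work

We have studied exact saddle points of the remote estimation game when the jammer senses the channel. For sources with a positive density and finite variance, a shared key with three values always suffices, and a key is necessary when jamming is sufficiently cheap. For Gaussian sources, we found an exact boundary when $d\le\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)$. For white Gaussian sources, convexity in the silence probability gives keyless saddle points against the jammer that attacks only busy channels. In an explicit region of costs, the same holds against the reactive jammer.

The Gaussian classification is not complete. For white sources, we have not located the exact boundary for $\Theta_{\rm R}$ when $d>n-1$. In particular, our theorems do not decide whether the instance $n=c=d=\sigma^2=1$ of [1] needs a key. It also remains open whether Proposition 3 holds for general covariance matrices.

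## References

[1] X. Zhang and M. M. Vasconcelos, "Robust remote estimation over the collision channel in the presence of an intelligent jammer," arXiv:2204.00148, 2022.

[2] X. Zhang and M. M. Vasconcelos, "Robust one-shot estimation over shared networks in the presence of denial-of-service attacks," arXiv:2302.14689, 2023.

[3] A. Gupta, A. Nayyar, C. Langbort, and T. Başar, "A dynamic transmitter-jammer game with asymmetric information," in *Proc. IEEE Conf. Decision and Control*, 2012, pp. 6477–6482.

[4] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inf. Theory*, vol. 29, no. 1, 1983.

[5] T. Başar and Y.-W. Wu, "A complete characterization of minimax and maximin encoder-decoder policies for communication channels with incomplete statistical description," *IEEE Trans. Inf. Theory*, vol. 31, no. 4, 1985.

[6] E. Akyol, K. Rose, and T. Başar, "Optimal zero-delay jamming over an additive noise channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 8, 2015.

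[7] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[8] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, pp. 130–132, 1953.

[9] J. Segura, "Monotonicity properties for ratios and products of modified Bessel functions and sharp trigonometric bounds," arXiv:2105.02524, 2021.

[10] N. L. Johnson, S. Kotz, and N. Balakrishnan, *Continuous Univariate Distributions*, vol. 2, 2nd ed. Wiley, 1995.
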